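# A short convergence proof for the scaled gradient projection neural network for $\ell_1-\ell_2$ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Hu proved that their scaled gradient projection neural network for $\ell_1-\ell_2$ minimization is Lyapunov stable and converges to an optimal solution. We give a short, self-contained proof of this theorem. It holds for every observation matrix, every positive regularization parameter, every constant positive diagonal scaling and every initial point, feasible or not. The proof rests on one observation: when two numbers change, the change in their minimum lies between the two changes. It uses neither the projection theorem, nor LaSalle's principle, nor the lemmas of Barbalat and Opial.

**Keywords:** Neural network; Scaled gradient projection; $\ell_1-\ell_2$ minimization; Lyapunov stability

## 1. Introduction

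Given $A\in R^{k\times n}$ and $b\in R^k$, sparse recovery asks for a solution of $Ax=b$ with as few nonzero entries as possible:

$$\min_{x\in R^n}\|x\|_0\quad\text{s.t.}\quad Ax=b. \tag{1}$$

This problem is NP-hard [1], and compressed sensing [2,3] gives conditions under which the $\ell_1$ norm can replace $\|x\|_0$. For noisy data one usually solves the $\ell_1-\ell_2$ problem

$$\min_{x\in R^n} f(x)=\frac12\|b-Ax\|_2^2+\tau\|x\|_1,\qquad \tau>0. \tag{2}$$

Figueiredo et al. [4] applied gradient projection to a quadratic programming form of (2). In the tradition of the optimization circuits of Tank and Hopfield [5], Liu and Hu [6] turned this method into a neural network with a diagonal scaling. Their main theorem says that the equilibria are Lyapunov stable and that each trajectory starting in the feasible set converges to an optimal solution. Their proof applies the projection theorem in rescaled variables, continues local solutions by an energy bound, and invokes LaSalle's principle.

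Other proofs are available for more general systems. Antipin [7] and Bolte [8] treated gradient projection flows on closed convex sets, and Xia and Wang [9] treated projected systems with monotone symmetric mappings. May's short version of the Antipin–Bolte argument [10] needs feasibility of the trajectory, the projection inequality at two test points, the convexity inequality and Opial's lemma. Abbas and Attouch [11] treated proximal gradient flows with arbitrary step size, using monotonicity of the subdifferential, a Bregman energy (see also [12]) and Opial's lemma. Centorrino et al. [13] showed that a related network is nonexpansive in a weighted norm, and proved its convergence under a restricted isometry assumption.

In this paper we write the network as a componentwise minimum. Stability then follows from one scalar inequality, and convergence follows by choosing a point of least speed in the closure of the trajectory. The contribution is this shorter route, which exploits the orthant constraint and the finite dimension. The theorem is not new, and the ingredients have precedents:

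- The minimum map is standard in complementarity theory [14].
- Our inequality (10), without scaling and with one of its two points optimal, is He's inequality [15]. Its scalar form (9) is equivalent to the slope restriction on $(\cdot)_+$ used in contraction analysis [16].
- Our squared distance to an equilibrium is, up to scaling, the energy of [11] for a quadratic objective.
- The last step of the convergence proof is the usual Fejér monotonicity argument [17, Chapter 5].

Section 2 recalls the model and proves Theorems 1–4, which contain the four theorems of [6] in the same order. Section 3 gives two examples that can be checked by hand, and Section 4 concludes.

## 2. The network model and its stability analysis

Throughout, $A$ and $b$ are arbitrary and $\tau>0$. Inequalities and minima of vectors are componentwise, and $\|h\|_Q^2=h^TQh$ for a symmetric positive definite matrix $Q$. Put

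$$z=\begin{pmatrix}u\\ v\end{pmatrix}\in R^{2n},\qquad C=(A,\,-A),\qquad B=C^TC,\qquad c=\tau\mathbf 1_{2n}-C^Tb,$$

and let $\Omega=\{z\in R^{2n}:z\ge0\}$. As in [4,6], consider the convex quadratic program

$$\min_{z\in\Omega}F(z)=\frac12z^TBz+c^Tz=\frac12\|b-Cz\|_2^2+\tau\mathbf 1_{2n}^Tz-\frac12\|b\|_2^2. \tag{3}$$

On $\Omega$ we have $f(u-v)\le F(z)+\frac12\|b\|_2^2$, with equality when $u$ and $v$ are the positive and negative parts of a vector $x$. Hence $u-v$ solves (2) whenever $z$ solves (3).

Fix $D=\mathrm{diag}(d_1,\dots,d_{2n})$ with all $d_i>0$. The network of [6] is

$$\dot z=-z+P_\Omega\big(z-D\nabla F(z)\big),\qquad z(t_0)=z_0, \tag{4}$$

where $P_\Omega$ takes the positive part of each coordinate. In [6] the initial point lies in $\Omega$; here it may be any point of $R^{2n}$. Since $p-(p-q)_+=\min\{p,q\}$, the network is

$$\dot z=-G(z),\qquad G(z)=\min\{z,\;D(Bz+c)\}. \tag{5}$$

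We first identify its equilibria.

**Theorem 1.** *The set $\Omega^e$ of equilibria of (4) equals the set $\Omega^*$ of optimal solutions of (3), and it is nonempty.*

**Proof.** The equation $G(z)=0$ says that

$$z\ge0,\qquad \nabla F(z)\ge0,\qquad z_i\,\partial_iF(z)=0\quad\text{for all } i. \tag{6}$$

A minimizer satisfies (6), as one sees by varying one coordinate at a time. Conversely, (6) and convexity give $F(y)-F(z)\ge\nabla F(z)^T(y-z)=\nabla F(z)^Ty\ge0$ for all $y\in\Omega$. A minimizer exists because $F$ is continuous and $F(z)\ge\tau\|z\|_1-\frac12\|b\|_2^2$ on the closed set $\Omega$. □

Next we prove stability. Distances are measured with the symmetric positive definite matrix

$$M=D^{-1}+B.$$

**Theorem 2.** *Any two solutions $z(t)$ and $y(t)$ of (4) satisfy*

$$\frac{d}{dt}\,\frac12\|z-y\|_M^2\le-\|G(z)-G(y)\|_{D^{-1}}^2. \tag{7}$$

*In particular, every $z^*\in\Omega^e$ satisfies*

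$$\frac{d}{dt}\,\frac12\|z-z^*\|_M^2\le-\|G(z)\|_{D^{-1}}^2 \tag{8}$$

*and is stable in the sense of Lyapunov.*

**Proof.** If two numbers change by $\alpha$ and $\beta$, then their minimum changes by an amount $\gamma$ with $\min\{\alpha,\beta\}\le\gamma\le\max\{\alpha,\beta\}$. Thus $(\gamma-\alpha)(\gamma-\beta)\le0$, that is,

$$\gamma(\alpha+\beta)\ge\gamma^2+\alpha\beta. \tag{9}$$

Let $h=z-y$ and $g=G(z)-G(y)$. By (5), this applies with $\alpha=h_i$, $\beta=d_i(Bh)_i$ and $\gamma=g_i$. Dividing by $d_i$ and summing over $i$ gives

$$g^TMh\ \ge\ g^TD^{-1}g+h^TBh\ \ge\ \|g\|_{D^{-1}}^2. \tag{10}$$

Since $\dot h=-g$, this is (7). The constant solution $y=z^*$ gives (8). So no solution leaves an $M$-ball centered at $z^*$, and $z^*$ is stable. □

Existence and feasibility can be read off from (5).

**Theorem 3.** *For every $z_0\in R^{2n}$, the network (4) has a unique solution on $[t_0,\infty)$. If $z_0\in\Omega$, then $z(t)\in\Omega$ for all $t\ge t_0$.*

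**Proof.** As the minimum of two affine maps, $G$ is globally Lipschitz. The Picard–Lindelöf theorem therefore gives a unique solution for all $t\ge t_0$. Moreover $\dot z\ge-z$ by (5), so every coordinate of $e^tz(t)$ is nondecreasing. □

We now come to the main theorem.

**Theorem 4.** *For every $z_0\in R^{2n}$, the solution of (4) converges to a point of $\Omega^e=\Omega^*$, and so $u(t)-v(t)$ converges to a solution of (2). If $\Omega^e$ is a single point, that point is globally asymptotically stable.*

**Proof.** Fix $z^*\in\Omega^e$. By (8), the closure $K$ of $\{z(t):t\ge t_0\}$ is compact. Let $\hat z$ minimize $\|G\|_{D^{-1}}^2$ on $K$, and let $\mu$ be the minimum value. By (8), the nonnegative function $\frac12\|z(t)-z^*\|_M^2$ decreases at rate at least $\mu$ for all time. Hence $\mu=0$, and $\hat z$ is an equilibrium.

By (8) applied to $\hat z$, the distance $\|z(t)-\hat z\|_M$ is nonincreasing. Its infimum is $0$ because $\hat z\in K$. Therefore $z(t)\to\hat z$.

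If $\Omega^e$ is a single point, it attracts every solution and is stable by Theorem 2. □

**Remark 1.** Three parts of the earlier proofs have disappeared.

1. The estimate (10) compares two arbitrary points. It needs no variational inequality, no optimality condition and no change of variables.
2. The objective value is not tracked along the trajectory. Feasibility therefore plays no part in stability or convergence, whereas the energy estimates of [6,10] depend on it.
3. We do not have to show beforehand that $\dot z(t)\to0$, that $F(z(t))$ tends to the optimal value, or that all cluster points are equilibria. The extreme value theorem supplies the one point that is needed.

**Remark 2.** Liu and Hu mention that the network also applies to other convex objectives on the orthant. The proof covers this case when $F$ is convex on the whole space, has a locally Lipschitz gradient, and attains its minimum on $\Omega$. Now $G(z)=\min\{z,D\nabla F(z)\}$, and the proofs that $\Omega^e=\Omega^*$ and that $\Omega$ is invariant are unchanged. For $z^*\in\Omega^e$ and $h=z-z^*$, use the energy of [11],

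$$V(z)=\frac12\|h\|_{D^{-1}}^2+F(z)-F(z^*)-\nabla F(z^*)^Th.$$

Replacing $Bh$ by $\nabla F(z)-\nabla F(z^*)$ in the derivation of (10) gives $\dot V\le-\|G(z)\|_{D^{-1}}^2$. The function $V$ is continuous, vanishes at $z^*$, and is at least $\frac12\|h\|_{D^{-1}}^2$. Hence $z^*$ is stable, solutions are bounded and thus global, and the convergence argument of Theorem 4 applies with $V$ in place of the squared distance.

## 3. Illustrative examples

The first example shows why the matrix $B$ appears in the norm.

**Example 1.** Let $A=(3,3)$, $b=0$, $\tau=1$ and $D=I$. The only equilibrium is $z^*=0$. At the feasible point $z=(2,0,0,1)^T$ we have

$$Bz=(9,9,-9,-9)^T,\qquad G(z)=(2,0,-8,-8)^T.$$

The Euclidean distance to $z^*$ is increasing there, since $\frac{d}{dt}\frac12\|z\|_2^2=4$. In contrast,

$$\frac{d}{dt}\,\frac12\|z\|_M^2=-158\le-132=-\|G(z)\|_2^2,$$

as (8) requires.

The second example has a continuum of equilibria.

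**Example 2.** Let $A=(1,1)$, $b=2$ and $\tau=1$. With $s=z_1+z_2-z_3-z_4$, the gradient is $\nabla F(z)=(s-1,\,s-1,\,3-s,\,3-s)^T$. By (6),

$$\Omega^e=\{(\theta,1-\theta,0,0)^T:0\le\theta\le1\}.$$

Substitution in (5) shows that the solution with $z(0)=0$ is

$$z(t)=\frac{1-e^{-(d_1+d_2)t}}{d_1+d_2}\,(d_1,d_2,0,0)^T.$$

It converges to the equilibrium with $\theta=d_1/(d_1+d_2)$, so the scaling determines which solution of (2) is selected. Every equilibrium is stable, but none is asymptotically stable because none is isolated.

## 4. Conclusions

For $\tau>0$ and any constant positive diagonal scaling, the network of Liu and Hu is nonexpansive in the norm defined by $D^{-1}+B$, and every trajectory converges to an optimal solution of (3). Once the network is written as a minimum, the proof consists of the scalar inequality (9) and one compactness argument. It requires no assumption on the observation matrix or the initial point.
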